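# THE IMPLICIT COMPLEMENTARITY PROBLEM: A STRONGLY POLYNOMIAL ALGORITHM UNDER PANG'S CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Pang proved that a splitting iteration for the implicit complementarity problem converges when a certain matrix, built from the splitting and an entrywise Lipschitz bound on the obstacle, has spectral radius less than one. We show that under this hypothesis, with the splitting and the bound given, the problem can be solved exactly in strongly polynomial time for piecewise affine obstacles. Each component of the obstacle may be any formula in maxima, minima and sums of affine functions or, more generally, any procedure that adds, subtracts and compares values of affine functions. For $n$ variables and procedures of length $k$, the algorithm takes $O(k^5n^6\log 2n)$ operations, however close the spectral radius is to one. For an arbitrary obstacle satisfying the hypothesis, $O(n\log(1/\varepsilon))$ exact line searches reduce a weighted residual by the factor $\varepsilon$.

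**Key Words.** Implicit complementarity, H-matrix, strongly polynomial algorithm, piecewise affine equation

## 1. Introduction

The implicit complementarity problem ICP$(A,b,m)$, with matrix $A$ of order $n$ and obstacle $m:R^n\to R^n$, asks for a vector $x$ such that

$$Ax+b\ge 0,\qquad x\ge m(x),\qquad (Ax+b)^T(x-m(x))=0. \tag{1}$$

Pang [14] splits $A=B-C$ and solves a sequence of linear complementarity problems (LCPs) in which $Cx$ and $m(x)$ are frozen. Let $B$ be an H-matrix with positive diagonal part $D$. Let $\bar B$ be its comparison matrix, which has the same diagonal and off-diagonal entries $-|B_{ij}|$. Theorem 3.2 of [14] states that the iterates converge to a solution if, for some matrix $E$,

$$|m(x)-m(y)|\le E|x-y|\quad\text{for all }x,y, \tag{2a}$$

$$\rho\big(\bar B^{-1}\max(DE,|C|)\big)<1. \tag{2b}$$

Here $\rho$ is the spectral radius. Absolute values, maxima and inequalities are taken entry by entry.

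The iteration can be arbitrarily slow. For $n=1$, $A=B=1$, $b=0$ and $m(x)=1+\tau x$ with $0<\tau<1$, a step from a nonnegative point multiplies the error by $\tau$. We ask whether the hypothesis (2) nevertheless makes the problem easy, with an amount of work that does not depend on the margin in (2b). The question turns on the entrywise maximum in (2b), which Pang reaches by weakening a row-by-row estimate. Equations that only contract row by row include discounted turn-based stochastic games, for which no strongly polynomial algorithm is known.

We give two answers, both assuming that $B$ and $E$ are supplied. For any obstacle satisfying (2), one exact line search reduces the squared norm of a weighted residual by the factor $1-1/(8n)$. If, in addition, each $m_i$ is computed from at most $k$ affine functions in at most $k$ additive steps, the exact solution can be found in $O(k^5n^6\log 2n)$ operations. Such an obstacle need not be convex or monotone, and it may have exponentially many pieces. Both results hold for general fixed-point equations with an entrywise Lipschitz matrix of spectral radius less than one.

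For a constant obstacle, (1) is an H-matrix LCP, which Pang and Chandrasekaran [15] solve in $O(n^3)$ operations by means of an $n$-step vector. We shall see that such a vector need not exist once the obstacle is linear. The related equation $x-S|x|=h$ is known to be solvable in time polynomial in the length of the data when $\rho(|S|)<1$; see [10]. Strongly polynomial methods are known for it when $\|S\|_\infty<1/2$ and in some structured cases [17], and when $\|S\|_\infty$ is bounded away from one [2]. For stochastic games, strongly polynomial bounds are known for a fixed discount factor or spectral margin [1, 9], and for a fixed number of random positions [11].

Very recently, the search procedure behind OpenAI's strongly polynomial method for linear programming has given polynomial algorithms for maximum-norm contractions [7] and strongly polynomial ones for deterministic games [3, 11]. Contractions in the 1-norm are treated in [4]. The bounds for contractions depend on the accuracy, and hence on the length of the data when an exact solution is wanted. To our knowledge, no strongly polynomial bound was known for the class of piecewise affine obstacles satisfying (2). Our proof does not use linear programming.

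Several of our tools are borrowed. Measuring progress in the Euclidean norm while moving the coordinates of large residual is an idea from market equilibrium algorithms [5, 6]. We also use Megiddo's parametric search [12], the parametric vector of [15], and a counting argument of Goemans and Radzik [18]. A count of this kind is combined with the halving of a gap in [11] as well. The main new steps are Theorem 2.3 and Propositions 3.1 and 3.3.

Section 2 restates (1) as a fixed-point equation and analyzes the line-search method. Section 3 builds the exact algorithm on it and gives some special cases.

## 2. A Line-Search Method for the ICP

We write $e$ for the vector of ones and $e_i$ for the $i$-th unit vector. We begin by putting (2) in a more convenient form.

**Proposition 2.1.** Suppose that (2) holds. Let $Q=\bar B-\max(DE,|C|)$, let $\Lambda$ be diagonal with $\Lambda_{ii}=\max(A_{ii},B_{ii})$, and put

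$$f(x)=x-\Lambda^{-1}\min\{Ax+b,\;D(x-m(x))\},\qquad G=I-\Lambda^{-1}Q .$$

Then the fixed points of $f$ are the solutions of (1), and

$$G\ge0,\qquad \rho(G)<1,\qquad |f(x)-f(y)|\le G|x-y|\quad\text{for all }x,y. \tag{3}$$

**Proof.** The first assertion is clear. The matrix $Q$ has nonpositive off-diagonal entries. Since $\bar B^{-1}\ge0$, condition (2b) gives $Q^{-1}\ge0$. Thus $w=Q^{-1}e$ is positive, and so is the diagonal of $Q$. From the definition of $Q$ we have $A_{ii}\ge Q_{ii}>0$, $\bar A\ge Q$ and $D-DE\ge Q$.

The map $f$ is the maximum of

$$x-\Lambda^{-1}(Ax+b)\qquad\text{and}\qquad (I-\Lambda^{-1}D)x+\Lambda^{-1}Dm(x).$$

These have the nonnegative Lipschitz matrices $I-\Lambda^{-1}\bar A$ and $I-\Lambda^{-1}(D-DE)$, both of which are at most $G$. Finally, $Gw=w-\Lambda^{-1}e<w$, so $\rho(G)<1$. Q.E.D.

From now on $f$ is any map satisfying (3). Let $\Pi$ be the diagonal matrix whose diagonal is the positive vector $e^T(I-G)^{-1}$. Replace $f(x)$ by $\Pi f(\Pi^{-1}x)$ and $G$ by $\Pi G\Pi^{-1}$. The $j$-th column sum of $G$ becomes $1-1/\Pi_{jj}$. We may therefore assume that

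$$\kappa_j:=\sum_iG_{ij}<1\qquad\text{for all }j. \tag{4}$$

Then $f$ is a contraction in the 1-norm. We denote its fixed point by $x^*$ and its residual, in these scaled variables, by $r(x)=x-f(x)$.

Call $s\in\{-1,1\}^n$ a *sign vector* of $d$ if $s_jd_j=|d_j|$ for all $j$.

**Proposition 2.2.** If $s$ is a sign vector of $x-y$, then

$$s^T(r(x)-r(y))\ \ge\ \sum_j\Big[(G|x-y|)_j-s_j\big(f_j(x)-f_j(y)\big)\Big],$$

and every term on the right is nonnegative.

**Proof.** By (4), $s^T(x-y)=e^T|x-y|\ge e^TG|x-y|$. Subtract $s^T(f(x)-f(y))$ from both sides. The terms are nonnegative by (3). Q.E.D.

The method below moves all coordinates of large residual at once. Its direction is chosen so that none of their residuals can start to move the wrong way, whatever the signs of the slopes of $f$.

**Algorithm I.** Given $x$ with $R=\|r(x)\|_\infty>0$, choose $i$ with $|r_i(x)|=R$. Put

$$J=\{j:|r_j(x)|\ge R/2\},\qquad s_j=\operatorname{sign}r_j(x)\quad(j\in J).$$

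Let $z_J=(I-G_{JJ})^{-1}(e_i)_J$ and $d_j=s_jz_j$ for $j\in J$. Let $z$ and $d$ vanish outside $J$. With $\Delta(\lambda)=r(x)-r(x-\lambda d)$, solve

$$g(\lambda):=\sum_{j\in J}s_j\Delta_j(\lambda)=R/4. \tag{5}$$

Replace $x$ by $x^+=x-\lambda d$ and repeat.

**Theorem 2.3.** Under (3) and (4), equation (5) has a unique root, which lies in $(0,R/4]$, and

$$\|r(x^+)\|_2^2\le\Big(1-\frac1{8n}\Big)\|r(x)\|_2^2 .$$

Hence $\lceil16n\ln(1/\varepsilon)\rceil$ steps reduce $\|r\|_2$ by the factor $\varepsilon$.

**Proof.** We have $z\ge0$ and $|d|=z$. For $j\in J$ and $\lambda'>\lambda$, condition (3) gives

$$s_j\big(\Delta_j(\lambda')-\Delta_j(\lambda)\big)\ge(\lambda'-\lambda)(z-Gz)_j .$$

The number $(z-Gz)_j$ equals $1$ for $j=i$ and $0$ for the other $j\in J$. So $g$ is continuous, vanishes at $0$, and increases with slope at least one. This proves the first assertion.

At the root, $s_j\Delta_j\ge0$ for $j\in J$ and $s_i\Delta_i\ge\lambda$. For the remaining coordinates, (3) and (4) give

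$$\sum_{j\notin J}|\Delta_j|\le\lambda\sum_{j\notin J}(Gz)_j\le\lambda\sum_{j\in J}(z-Gz)_j=\lambda .$$

Consequently

$$r(x)^T\Delta\ge\frac R2\,g(\lambda)+\frac R2\,s_i\Delta_i-\frac R2\,\lambda\ge\frac{R^2}8,\qquad \|\Delta\|_2^2\le g(\lambda)^2+\lambda^2\le\frac{R^2}8 .$$

Thus $\|r(x)-\Delta\|_2^2\le\|r(x)\|_2^2-R^2/8$. It remains to note that $R^2\ge\|r(x)\|_2^2/n$. Q.E.D.

To solve (5) exactly we need a finite description of $f$. A function $\phi:R^n\to R$ is called *$k$-additive* if we are given at most $k$ affine functions, together with a procedure that computes $\phi(x)$ from their values at $x$ in at most $k$ steps. The procedure may copy, add, subtract and compare numbers, and it may branch on the comparisons. Along any branch, each number it produces is an integer combination of the given functions, with coefficients of modulus at most $2^k$.

A formula built from affine functions by maxima, minima, absolute values, sums and constant multiples is $k$-additive with $k$ proportional to its length, since the constants can be pushed into the affine functions. Every continuous piecewise affine function has such a formula [13]. The length of a longest path in an acyclic network whose arc lengths are affine in $x$ is another example.

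A procedure with a real argument $t$ is called *linear* if, along each branch, numbers depending on $t$ are never multiplied together or used as divisors. Along a branch, every number is then affine in $t$.

**Proposition 2.4.** (Megiddo [12]) Let a linear procedure compute a continuous function $\phi(t)$ in at most $T$ operations, at most $K$ of which are comparisons involving $t$. Suppose that $\alpha<\beta$ and $\phi(\alpha)\le0\le\phi(\beta)$. Infinite endpoints are allowed if $\phi(\pm\infty)=\pm\infty$. In $O((K+1)T)$ operations one can find a subinterval $[\alpha',\beta']$ of positive length on which $\phi$ is affine and $\phi(\alpha')\le0\le\phi(\beta')$. One also obtains the formula for $\phi$ there, and hence a zero of $\phi$.

**Proof.** Run the procedure on an unspecified $t\in(\alpha,\beta)$, storing each number as an affine function. If the two sides of a comparison cross at an interior point $t_0$, evaluate $\phi(t_0)$. Replace $\alpha$ by $t_0$ if $\phi(t_0)\le0$, and replace $\beta$ by $t_0$ otherwise. The comparison now has a single outcome on the open interval, and the run continues. Continuity extends the final formula to the endpoints. Q.E.D.

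Suppose that each $f_i$ is $k$-additive. Restricting the given affine functions to a line costs $O(kn^2)$ operations, after which $g$ is computed by a linear procedure of length $O(kn)$. A step of Algorithm I therefore costs $O(k^2n^3)$ operations.

## 3. A Complexity Theory

Throughout this section, (3) and (4) hold and each $f_i$ is $k$-additive, with affine functions $\ell_{i1},\dots,\ell_{ik}$.

A *model* is an affine map $p(x)=Px+c$ such that $|P|\le G$ and each $p_i$ is an integer combination of $\ell_{i1},\dots,\ell_{ik}$ with coefficients of modulus at most $2^k$. The zero map is a model. The *defect* of a model is

$$\gamma(p)=\|x^*-p(x^*)\|_\infty .$$

The defect is used only in the analysis. We shall show that a point of small residual yields a model of small defect, and conversely, with losses that depend on $n$ alone.

A point of small residual may be far from $x^*$, and the pieces of $f$ that are active there may have large defect. The first result avoids this difficulty by using two perturbed equations for each coordinate.

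**Proposition 3.1.** Given $x$ and $\eta>0$ with $\|r(x)\|_1\le12n^2\eta$, a model of defect at most $3\eta$ can be computed in $O(k^2n^5\log2n)$ operations.

**Proof.** Fix $i$. The maps $f\pm2\eta e_i$ satisfy (3) and (4). Apply Algorithm I to each of them, starting at $x$. By Theorem 2.3, $O(n\log2n)$ steps produce points $y^+$ and $y^-$ with

$$\|r(y^+)-2\eta e_i\|_1\le\eta,\qquad\|r(y^-)+2\eta e_i\|_1\le\eta .$$

Let $s$ be a sign vector of $y^+-x^*$. By Proposition 2.2,

$$0\le s^Tr(y^+)\le2\eta s_i+\eta .$$

Hence $s_i=1$ and $s^Tr(y^+)\le3\eta$. Keeping only the $i$-th term in Proposition 2.2, and using $f_i(x^*)=x_i^*$, we get

$$f_i(y^+)-(G|y^+-x^*|)_i\ge x_i^*-3\eta. \tag{6a}$$

The same argument for $y^-$ gives $s_i=-1$ and

$$f_i(y^-)+(G|y^--x^*|)_i\le x_i^*+3\eta. \tag{6b}$$

Next we find an affine piece $p_i$ of $f_i$ such that

$$p_i(y^+)\ge f_i(y^+),\qquad p_i(y^-)\le f_i(y^-). \tag{7}$$

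(The existence of such a piece is familiar from [13].) Put $y(t)=y^-+t(y^+-y^-)$ and

$$\phi(t)=f_i(y(t))-(1-t)f_i(y^-)-tf_i(y^+).$$

Since $\phi(0)=\phi(1)=0$, Proposition 2.4 gives $0\le\alpha<\beta\le1$ such that $\phi$ is affine on $[\alpha,\beta]$ and $\phi(\alpha)\le0\le\phi(\beta)$. The affine extension of this part of $\phi$ is nondecreasing. It is therefore nonpositive at $0$ and nonnegative at $1$. So (7) holds for any affine $p_i$ that agrees with $f_i$ at $y(t)$ for all $t$ slightly larger than $\alpha$.

To obtain one, we use a lexicographic perturbation as in [8]. Run the procedure for $f_i$ at the point

$$y(\alpha+\epsilon)+\epsilon^2e_1+\dots+\epsilon^{n+1}e_n$$

for all sufficiently small $\epsilon>0$. That is, store each number as an affine function on $R^n$, and decide each comparison by the first nonzero coefficient in $\epsilon$. Let $p_i$ be the affine function returned.

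A tie can occur only between identical affine functions. The points that follow this branch thus form a nonempty open polyhedron $\Omega$, on which $f_i=p_i$. By (3), the gradient of $p_i$ is bounded in modulus by the $i$-th row of $G$. Each inequality defining $\Omega$ holds weakly at $y(\alpha+\epsilon)$ for small $\epsilon>0$. These points lie in the closure of $\Omega$, where $f_i=p_i$ by continuity. This proves (7).

Now (6) and (7) give

$$p_i(x^*)\ge p_i(y^+)-(G|y^+-x^*|)_i\ge x_i^*-3\eta,$$

$$p_i(x^*)\le p_i(y^-)+(G|y^--x^*|)_i\le x_i^*+3\eta .$$

Doing this for every $i$ yields the model. The cost is dominated by $O(n^2\log2n)$ steps of Algorithm I. Q.E.D.

For the converse, it is not enough to take the fixed point of the model, since its residual can be much larger than the defect. Instead we shall minimize the residual of the model over a suitable box. The pivoting method for doing so is that of Pang and Chandrasekaran [15]; see [16] for bounded variables.

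**Proposition 3.2.** Let $|P|\le G$, $v(x)=x-Px-c$ and $a^-\le a^+$. A minimizer of $\|v(x)\|_1$ subject to $a^-\le x\le a^+$ can be computed in $O(n^3)$ operations, $O(n^2)$ of which are comparisons. The procedure is linear in $(a^-,a^+)$.

**Proof.** Put $w=(I-G)^{-1}e$ and $q=(w+e-Pw)/2$. If $0\le y\le w$, then

$$q+Py=\tfrac12(w+e)+P(y-\tfrac12w),\qquad|P(y-\tfrac12w)|\le\tfrac12Gw=\tfrac12(w-e),$$

so that $e\le q+Py\le w$. In particular $q\ge e$.

For an index set $J$, let $y^J$ be the vector that vanishes outside $J$ and satisfies $y_J=(q+Py)_J$. It is the limit of the corresponding iteration started at $0$, which stays between $0$ and $w$. Hence

$$q+Py^J\ge e. \tag{8}$$

We maintain a parameter $\theta\le0$, a point $x$ in the box, and a partition $(J^-,J,J^+)$ of the indices such that

- $x_j=a_j^-$ and $v_j(x)\ge\theta q_j$ for $j\in J^-$;
- $v_j(x)=\theta q_j$ for $j\in J$;
- $x_j=a_j^+$ and $v_j(x)\le\theta q_j$ for $j\in J^+$.

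Start with $x=a^-$, all indices in $J^-$, and $\theta=\min\{0,\min_jv_j(a^-)/q_j\}$. Increase $\theta$ while moving $x$ with velocity $y^J$. By (8), $x_j$ increases for $j\in J$, and $v_j(x)-\theta q_j$ decreases for $j\notin J$.

Transfer an index from $J^-$ to $J$ when its inequality becomes tight, and from $J$ to $J^+$ when $x_j$ reaches $a_j^+$. Ties are handled one at a time. No index ever moves back, so $\theta=0$ is reached after at most $2n$ transfers. Each transfer requires an $O(n^2)$ update of $(I-P_{JJ})^{-1}$ and a ratio test whose divisors do not depend on $a^\pm$.

At $\theta=0$, we have $v_j(x)>0$ only if $x_j=a_j^-$, and $v_j(x)<0$ only if $x_j=a_j^+$. For any $x'$ in the box, $x'-x$ and $v(x)$ therefore have a common sign vector $s$. Proposition 2.2, applied to the map $Px+c$, gives

$$\|v(x)\|_1=s^Tv(x)\le s^Tv(x')\le\|v(x')\|_1 .$$

Q.E.D.

**Proposition 3.3.** Given a model $p$, a point $\hat x$ with $\|r(\hat x)\|_1\le2n^2\gamma(p)$ can be computed in $O(k^3n^5)$ operations.

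**Proof.** Write $p(x)=Px+c$ and $v(x)=x-p(x)$. We claim that for every vector $d$ and every index $i$,

$$(G|d|)_i\le\kappa_i|d_i|+\sum_{j\ne i}|(d-Pd)_j|. \tag{9}$$

Indeed, by (4),

$$\sum_j(G|d|)_j\le\kappa_i|d_i|+\sum_{j\ne i}|d_j|\le\kappa_i|d_i|+\sum_{j\ne i}\big[(G|d|)_j+|(d-Pd)_j|\big],$$

and (9) follows by cancellation.

Let $u^i(\xi)$ be the unique point whose $i$-th coordinate is $\xi$ and at which $v_j=0$ for all $j\ne i$. It is affine in $\xi$. Define

$$\psi_i(\xi)=r_i(u^i(\xi)).$$

Taking $d=u^i(\xi')-u^i(\xi)$ in (9) shows that $\psi_i$ increases with slope at least $1-\kappa_i>0$. So $\psi_i$ has a continuous inverse on the whole line. Taking $d=x-u^i(x_i)$, for which $d_i=0$, shows that

$$|r_i(x)-\psi_i(x_i)|\le\|v(x)\|_1\qquad\text{for all }x. \tag{10}$$

For $t\ge0$, let $X(t)$ be the box

$$\psi_i^{-1}(-t)\le x_i\le\psi_i^{-1}(t),\qquad i=1,\dots,n,$$

and let $\mu(t)$ be the minimum of $\|v\|_1$ over $X(t)$. The function $\mu$ is continuous, nonnegative and nonincreasing. Hence $t=\mu(t)$ has a unique root $t^*$, and it lies in $[0,\mu(0)]$. Let $\hat x$ be a minimizer over $X(t^*)$. By (10), $|r_i(\hat x)|\le2t^*$ for all $i$.

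Put $t_0=\|v(x^*)\|_1\le n\gamma(p)$. Since $r(x^*)=0$, inequality (10) shows that $x^*\in X(t_0)$. Thus $\mu(t_0)\le t_0$, and so $t^*\le t_0$. This proves the bound on $r(\hat x)$.

It remains to compute $t^*$. Finding the lines $u^i$ and restricting the $\ell_{ij}$ to them takes $O(n^4+kn^2)$ operations. Each $\psi_i$ is then given by a linear procedure of length $O(k)$, and Proposition 2.4 finds $\psi_i^{-1}(\pm t)$ in $O(k^2)$ operations.

This last computation is itself linear in $t$. Along a branch its test points do not depend on $t$, which enters only through $O(k)$ sign tests and the right-hand side of a final linear equation. Together with Proposition 3.2, we obtain a linear procedure for $t-\mu(t)$ with $O(n^3+k^2n)$ operations and $O(n^2+kn)$ comparisons involving $t$. If $\mu(0)=0$, then $t^*=0$. Otherwise a second use of Proposition 2.4 finds $t^*$ within the stated bound. Q.E.D.

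The exact algorithm alternates the two constructions.

**Algorithm II.** Start with the model $p=0$ and repeat the following round. Compute $\hat x$ from $p$ by Proposition 3.3. If $r(\hat x)=0$, stop. Otherwise put $\eta=\|r(\hat x)\|_1/(12n^2)$, and replace $p$ by the model that Proposition 3.1 computes from $\hat x$ and $\eta$.

**Theorem 3.4.** Let $f$ satisfy (3) with a given matrix $G$, and let each $f_i$ be $k$-additive. After the scaling that gives (4), Algorithm II finds the fixed point of $f$ in $O(k^2n)$ rounds and $O(k^5n^6\log2n)$ arithmetic operations and comparisons. For rational data, every number computed has length polynomial in $k$ and the length of the input.

Two points about the hypotheses deserve mention. The Lipschitz bound is imposed on $f$ itself, and the individual terms of a formula for $f$ need not satisfy it. Also, the operation count is valid for arbitrary real data.

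**Proof of Theorem 3.4.** Consider a round that does not stop. By Proposition 3.3, its model has defect $\gamma>0$, and $\eta\le\gamma/6$. By Proposition 3.1, the next model has defect at most $\gamma/2$.

Assign to each such round an index $i$ at which its defect is attained. The defect is then $\pm(f_i(x^*)-p_i(x^*))$. This is an integer combination of the $k$ fixed numbers $\ell_{i1}(x^*),\dots,\ell_{ik}(x^*)$, with coefficients of modulus at most $2^{k+1}$.

Suppose that $N$ rounds are assigned the same index. Each of their defects exceeds the sum of the later ones, so the $2^N$ subset sums of these defects are distinct. Each subset sum is an integer combination of the same $k$ numbers, with coefficients of modulus at most $2^{k+1}N$. Hence

$$2^N\le(2^{k+2}N+1)^k,$$

which gives $N=O(k^2)$. There are thus $O(k^2n)$ rounds, each costing $O(k^3n^5\log2n)$ operations.

Now let the data be rational. Call a number *short* if its length is bounded by a fixed polynomial in $k$ and the input length. The scaled data are short. By its definition, every model has short coefficients, whatever the round. Since only the model passes from one round to the next, it suffices to examine a single round.

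In Proposition 3.3, every quantity along a branch is affine in $\xi$ or $t$ with short coefficients. This is clear for the additive procedures. In Proposition 3.2, the values of $x$ and $\theta$ at a transfer solve a nonsingular linear system determined by the partition and the transferred index. The test points and zeros in Proposition 2.4 are roots of such affine functions, and only two searches are nested. Hence $\hat x$ and $\eta$ are short.

In a step of Algorithm I, the direction depends only on $i$, $J$ and the signs. Once the branches of $f$ at $x$ and on the final interval of the line search are fixed, (5) is a linear equation in $\lambda$ with slope at least one. The step therefore multiplies $(x,\eta,1)$ by a matrix of order $n+2$ whose entries are short, with a bound independent of $x$ and $\eta$. Each run starts at $\hat x$ and has $O(n\log2n)$ steps, so all iterates have polynomial length. The same then holds for the test points of the line searches and for the numbers used to select the $p_i$. Q.E.D.

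We now specialize the theorem, beginning with the problem that motivated it.

**Corollary 3.5.** Suppose that (2) holds with given $B$ and $E$, and that each $m_i$ is $k$-additive. Then ICP$(A,b,m)$ can be solved in strongly polynomial time, with $O(k^5n^6\log2n)$ operations.

**Proof.** Use the map $f$ of Proposition 2.1. The positive factor multiplying $m_i$ can be absorbed into its affine functions, so $f_i$ is $O(k)$-additive. The scaling preserves this property for the same reason. Q.E.D.

When the obstacle is affine, the splitting need not be known. This is a case of the following result on vertical problems. Recall that a Minkowski matrix has nonpositive off-diagonal entries and a nonnegative inverse.

**Corollary 3.6.** Let $A^1,\dots,A^k$ have positive diagonals, and suppose that some Minkowski matrix $Q$, which need not be given, satisfies $Q\le\bar A^s$ for all $s$. Then

$$\min_s(A^sx+b^s)=0$$

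can be solved in $O(k^5n^6\log2n)$ operations. In particular, an ICP with affine obstacle that satisfies (2) for some $B$ and $E$ can be solved in $O(n^6\log2n)$ operations.

**Proof.** Divide each row by its diagonal entry. The equation becomes $x=\max_s((I-A^s)x-b^s)$, with Lipschitz matrix $G=\max_s|I-A^s|$. This matrix is at most $I-\operatorname{diag}(Q)^{-1}Q$, so $\rho(G)<1$.

If $m(x)=Nx+c$, then (2a) gives $|N|\le E$. The pair $A$, $D(I-N)$ then satisfies the hypothesis with the matrix $Q$ of Proposition 2.1. The unknown factor $D$ disappears when the rows are normalized. Q.E.D.

**Corollary 3.7.** If $\rho(|S|)<1$, then $x-S|x|=h$ can be solved in $O(n^6\log2n)$ operations.

**Proof.** Solve $y=|Sy+h|$ with $G=|S|$, and put $x=Sy+h$. Q.E.D.

These problems are not covered by the pivoting theory of [15]. Let $Z$ be the cyclic permutation matrix of order three with $Z_{i,i+1}=1$, and put

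$$S=\tfrac14Z^2-\tfrac12Z,\qquad A=I-S,\qquad m(x)=-Sx .$$

Condition (2) holds with $B=I$ and $E=|S|$, the spectral radius being $3/4$. In the variable $x-m(x)$, the problem is an LCP with matrix

$$M=(I-S)(I+S)^{-1}=\tfrac19(7I+8Z).$$

An $n$-step vector for $M$ is a vector $h>0$ with $M_{JJ}^{-1}h_J\ge0$ for all $J$. The sets $J=\{i,i+1\}$ would require $7h_i\ge8h_{i+1}$ cyclically, which is impossible. The same argument applies to $M^T$. Since the transpose of a hidden Minkowski matrix has an $n$-step vector [15], neither $M$ nor $M^T$ is hidden Minkowski.

The last corollary concerns games.

**Corollary 3.8.** Consider a two-player zero-sum turn-based stochastic game with $n$ states and at most $k$ actions per state. Let $P^a_{ij}$ be the discounted probability that action $a$ at state $i$ leads to state $j$. If the matrix $G_{ij}=\max_aP^a_{ij}$ has spectral radius less than one, the values can be computed in $O(k^5n^6\log2n)$ operations.

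**Proof.** The values form the fixed point of the Shapley operator $f$. Each $f_i$ is a maximum or a minimum of at most $k$ affine functions, and $f$ satisfies (3). Q.E.D.

The threshold one in Theorem 3.4 cannot be raised without settling the case of general games. Let $f$ be the Shapley operator of any discounted turn-based game, so that $\rho(G)\le n$. For $0<\varepsilon<1$ and $\delta=\varepsilon/n$, the map $(1-\delta)x+\delta f(x)$ is a maximum-norm contraction with the same fixed point. Its Lipschitz matrix $(1-\delta)I+\delta G$ has spectral radius less than $1+\varepsilon$. An extension of the theorem to maximum-norm contractions with $\rho(G)<1+\varepsilon$, for any fixed $\varepsilon>0$, would therefore solve all such games in strongly polynomial time.
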